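\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\etal}{\textit{et al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Federated Client Selection from One Reward per Round: Near-Optimal Convergence with Multi-Scale Temporal Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning methods for federated client selection observe the updates of the visible clients, aggregate a few of them, and learn from a single scalar reward. We determine, up to one logarithmic factor, how many rounds are needed to remove visibility bias with this feedback. We assume that the objective is $L$-smooth with initial gap $\Delta$, that the updates have mean-square error at most $\sigma^2$, and that some unknown, possibly time-varying reweighting of the visible clients is unbiased while raising no weight by more than a factor $1+\kappa$. The reward is the decrease of the objective plus zero-mean noise of size $\nu$ per unit of step length. For $\kappa\ge1$ and small $\epsilon$, the minimax number of rounds to reach gradient norm $\epsilon$ is $\tilde\Theta(L\Delta\kappa\sigma^2/\epsilon^4+L\Delta\kappa^2\sigma^4\nu^2/\epsilon^8)$. The same holds for $\kappa<1$ if $1/\kappa$ clients may be selected and the reweighted update has variance at most $2\kappa\sigma^2$. The upper bound is attained by an explicit attention policy that learns along one trajectory, without rollback or client identities, and it is independent of the model dimension and the population size. The lower bound uses a large dimension and population. It holds for every server that receives one stochastic gradient per visible client, even when arbitrarily many clients are visible.
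\end{abstract}

\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model on data held by many clients. In mobile and edge deployments, the server reaches only a small, changing cluster of them in each round. If the clients that are easy to reach hold atypical data, averaging their updates optimizes the wrong objective. The usual remedy is to track the participation of each client. This is of no use when the population is so large that clients seldom return.

Reinforcement learning (RL) offers another remedy: measure the quality of the global model after each round, and learn which selections improve it. Hou \etal~\cite{hou} formulate this task as a Partially Observable Markov Decision Process (POMDP). Their server inspects the visible updates, scores each client by attention over a window of history, aggregates the best ones, and receives one validation reward. They stress that an aggregation cannot be undone. Their convergence theorem, however, assumes a fixed Q-network with quadratic growth, and its bound contains an error floor that vanishes neither with more rounds nor with a smaller learning rate. It leaves open whether a policy that removes the floor can be \emph{learned} from the rewards, and at what cost.

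The feedback seems too weak for this. The server obtains one number per round about a gradient that may have millions of coordinates. It can explore only by applying an update permanently, and each such update changes the gradient that it is trying to learn.

We show that the feedback is sufficient whenever the bias can be corrected by a bounded reweighting, and we find its price. Let $\kappa$ measure the size of that reweighting, $\sigma^2$ the mean-square error of the updates, and $\nu$ the reward noise. Under Assumptions~\ref{a:smooth}--\ref{a:reward}, with an unbiased reweighting and a budget of at least $1/\kappa$ clients, the minimax number of rounds for small $\epsilon$ is
\begin{equation}\label{eq:law}
\tilde\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(n+\frac{n^2\nu^2}{\epsilon^2}\Big)\right),\qquad n\triangleq\frac{\kappa\sigma^2}{\epsilon^2}.
\end{equation}
The number $n$ takes the role that the model dimension has in derivative-free optimization. With exact rewards and constant $\kappa$, learned selection is as fast as unbiased stochastic gradient descent (SGD), up to a logarithm. Any fixed level of reward noise changes $\epsilon^{-4}$ into $\epsilon^{-8}$.

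This paper makes three contributions. (1) We construct a client-wise attention policy with a logarithmic temporal kernel (Section~\ref{sec:methods}), and prove that it attains~\eqref{eq:law} with the cost of learning included (Theorem~\ref{th:upper}). (2) We prove a lower bound that matches up to the logarithm, even for servers that may move the model arbitrarily (Theorem~\ref{th:lower}). (3) For local SGD on smooth clients with bounded gradient second moments, we remove the floor under every visibility process that keeps a fixed positive weight on each client, provided that the server may skip a round (Corollary~\ref{cor:local}).

\section{Related Work}

Learning to select clients from a performance signal goes back at least to FAVOR~\cite{favor}, which uses deep Q-learning. Hou \etal~\cite{hou} add partial visibility and temporal attention, and we adopt their protocol and their use of client-wise scores. VARS-FL~\cite{vars} treats selection as a bandit problem whose reward is the reduction in validation loss. We are not aware of a result in this line that accounts for the cost of learning and gives either a floor-free rate under unknown visibility bias or a lower bound for this feedback.

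Visibility bias can also be removed without rewards if clients return. F3AST~\cite{f3ast} adapts to long-run participation rates, MIFA~\cite{mifa} stores the latest update of each client, FedAU~\cite{fedau} estimates participation intervals, and FedSWE~\cite{fedswe} compensates for missed rounds. All of them keep per-client state. When only biased gradients are available, an error floor is unavoidable in general~\cite{bias,shyam,bucketing}.

The closest guarantees that use evaluations of the target loss need many evaluations per round. Zeno~\cite{zeno} evaluates every candidate update before aggregating, and its bound retains a residual term. MeritFed~\cite{merit} approximately minimizes the target loss over all aggregation weights in each round, and competes with the clients whose distribution equals the target. Zeroth-order methods~\cite{ghadimi,duchi} probe isotropic directions, which brings the model dimension into their bounds. Chayti \etal~\cite{chayti} use zeroth-order probes to track the residual left by partial gradient information. Our policy evaluates only the step that it has already taken.

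Our proofs build on several known ideas. The sampling rule is a capped and norm-weighted form of inverse-gap weighting~\cite{abe,foster}, and we analyze it through a likelihood-ratio identity as in~\cite{williams}. The regression step is normalized least mean squares~\cite{clw}. Expanding a moving comparator over dyadic intervals is used in dynamic regret analysis~\cite{zhang}, and penalizing accumulated updates is familiar from virtual queues~\cite{neely} and gradient balancing~\cite{grab}. The new step is to couple the last two: selection limits the motion of the model at every time scale, and this pays for tracking the gradient at that scale. The lower bound adapts the chain of Carmon \etal~\cite{carmon} and the smoothed progress indicator of Arjevani \etal~\cite{arjevani}. We add a population whose visible updates reveal nothing about the next link of the chain.

\section{Methods}\label{sec:methods}

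\subsection{Problem Formulation}

The server seeks a stationary point of $F:\R^D\to\R$. The main example is the average $F=\frac1N\sum_{i=1}^NF_i$ of $N$ client objectives. In round $t=0,1,\dots,T-1$, a non-empty cluster $\C^t$ of $m_t$ clients is visible. Each $i\in\C^t$ receives the global model $W^t$ and returns a local model $W^t-\eta g_i^t$. We call $g_i^t$ its \emph{update}. The law of the cluster and its updates is unknown and may depend on the entire past. We write $\nabla^t=\nabla F(W^t)$, and $\E_t$ for expectation given everything before round $t$.

\subsection{POMDP Model}

\subsubsection{States and Observations}
The objectives and the visibility law are hidden. The server knows $W^t$ and observes $\{(i,g_i^t)\}_{i\in\C^t}$.

\subsubsection{Actions}
The server has a budget $K$. It selects $i_1,\dots,i_k\in\C^t$ with $k\le K$, allowing repetition as in~\cite{li}, and averages their local models:
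\begin{equation}\label{eq:agg}
W^{t+1}=W^t-\eta h^t,\qquad h^t=\frac1k\sum_{j=1}^kg_{i_j}^t .
\end{equation}

\subsubsection{Rewards}
After aggregation, the server receives
\begin{equation}\label{eq:reward}
r^t=F(W^t)-F(W^{t+1})+\norm{W^{t+1}-W^t}\,\zeta^t,
\end{equation}
where $\zeta^t$ is noise. This is the form taken by the decrease of the loss on a fresh validation batch from the target distribution, when both models are evaluated on the same batch. If the covariance of the batch gradient is at most $\nu^2I$ everywhere, then $\zeta^t$ has variance at most $\nu^2$, whatever $D$ is.

\subsection{Multi-Scale Temporal Attention}

Fix a context length $H=2^J$ and put $\ell=J+1$. A \emph{block} of level $j\in\{0,\dots,J\}$ is a set of rounds $\{a2^j,\dots,(a+1)2^j-1\}$ with $a\ge0$ an integer. Let $\mathcal A(s,t)$ be the number of blocks that contain both $s$ and $t$. Write $\hat h^s=h^s/\norm{h^s}$. Given $\alpha\in(0,1]$ and $\lambda>0$, define
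\begin{equation}\label{eq:att}
\theta^t=\frac\alpha\ell\sum_{s<t}\mathcal A(s,t)\,\delta^s\hat h^s,\qquad
Y^t=\lambda\sum_{s<t}\mathcal A(s,t)\,h^s,\qquad
\delta^s=\frac{r^s}{\eta\norm{h^s}}-\inner{\theta^s}{\hat h^s},
\end{equation}
with $\hat h^s=0$ and $\delta^s=0$ if $h^s=0$. The score of a visible client is
\begin{equation}\label{eq:Q}
Q_i^t=\inner{\theta^t-Y^t}{g_i^t}.
\end{equation}
This is linear attention in which the current updates are the queries and the past aggregates are the keys. The vector $\theta^t$ predicts the reward, and $Y^t$ penalizes further motion in directions that were recently used. Each can be maintained with one running sum per level.

\subsection{Algorithm}

Given $\kappa>0$ and $\gamma>0$, let $k=\lceil1/\kappa\rceil$. Omitting the round index, put
\begin{equation}\label{eq:weights}
\bar g=\frac1m\sum_{i\in\C}g_i,\qquad \bar G=\frac1m\sum_{i\in\C}\norm{g_i}^2,\qquad
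\Gamma=\norm{\bar g}^2+\kappa\bar G,\qquad \omega_i=\frac{16\Gamma}\kappa+\frac{2\norm{g_i}^2}k .
\end{equation}
The selection probabilities are
\begin{equation}\label{eq:p}
p_i=\frac{1+\kappa}m\cdot\frac{\omega_i}{\omega_i+4\gamma(c-Q_i)_+},
\end{equation}
where the threshold $c$ makes them sum to one. Such a $c$ exists because the sum decreases continuously from $1+\kappa$ to $0$. If $\Gamma=0$, all updates vanish and we take $p$ uniform. Clients above the threshold receive the largest allowed probability. The others are explored less often the further they fall below it.

\begin{algorithm}[h]
\caption{Client selection from one reward per round}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W^0$, $T$, $\kappa$, and the parameters $\gamma,\alpha,H,\lambda,\eta$
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Observation:} Send $W^t$ to $\C^t$ and collect the updates $g_i^t$
\STATE \textbf{Selection:} Compute $p^t$ by~\eqref{eq:att}--\eqref{eq:p} and draw $i_1,\dots,i_k$ independently from $p^t$
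\STATE \textbf{Aggregation:} Form $W^{t+1}$ by~\eqref{eq:agg}
\STATE \textbf{Reward:} Receive $r^t$ and compute $\delta^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We use four assumptions. All of them concern the environment, and none concerns the learned scores.

\begin{assumption}[Smoothness]\label{a:smooth}
$\nabla F$ is $L$-Lipschitz, and $F(W^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Noise and Heterogeneity]\label{a:var}
$\E_t\big[\frac1{m_t}\sum_{i\in\C^t}\norm{g_i^t-\nabla^t}^2\big]\le\sigma^2$.
\end{assumption}

\begin{assumption}[Correctable Visibility]\label{a:vis}
In each round there is a probability vector $q^t$ on $\C^t$, determined before the selection and unknown to the server, with $q_i^t\le(1+\kappa)/m_t$, such that $g_*^t=\sum_iq_i^tg_i^t$ satisfies
\begin{equation*}
\text{(i)}\quad\norm{\E_tg_*^t-\nabla^t}\le b,\qquad\qquad
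\text{(ii)}\quad\E_t\norm{g_*^t-\nabla^t}^2\le2\kappa\sigma^2 .
\end{equation*}
\end{assumption}

\begin{assumption}[Reward Noise]\label{a:reward}
Given everything up to and including the choice of $W^{t+1}$, the noise $\zeta^t$ has mean zero and variance at most $\nu^2$.
\end{assumption}

\begin{remark}[On Assumption~\ref{a:vis}]
The assumption says that a fully informed server could reduce the bias to $b$ by selection. The vector $q^t$ may depend on hidden information and change arbitrarily between rounds. For $\kappa\ge1$, part (ii) follows from Assumption~\ref{a:var}, and Algorithm~\ref{alg} selects a single client. The assumption weakens as $\kappa$ grows, so part (ii) and the condition $K\ge1/\kappa$ below can always be met by enlarging $\kappa$.
\end{remark}

\begin{theorem}[Convergence of Learned Selection]\label{th:upper}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:reward} hold, $K\ge1/\kappa$, and $0<\epsilon^2\le\min\{1,\kappa\}\sigma^2$. Let $n=\kappa\sigma^2/\epsilon^2$ and
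\begin{equation}\label{eq:params}
\gamma=1400n,\qquad\alpha=\frac1{1+16\gamma\nu^2/\epsilon^2},\qquad\lambda=\frac1{36H},\qquad\eta=\frac1{6LH},
\end{equation}
where $H$ is the least power of two with $H\ge16\gamma\log_2(2H)/\alpha$. For every multiple $T$ of $H$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(W^t)}^2\le\frac{24L\Delta H}T+\frac{\epsilon^2}2+6b^2 .
\end{equation}
Here $H=O(\tilde n\log(2\tilde n))$ with $\tilde n=n+n^2\nu^2/\epsilon^2$. Hence the right side is at most $\epsilon^2+6b^2$ after $O\big((1+L\Delta/\epsilon^2)\,\tilde n\log(2\tilde n)\big)$ rounds.
\end{theorem}

For the converse, call a server \emph{unrestricted} if it sees all identities, updates and rewards, may choose $W^{t+1}$ anywhere in $\R^D$, and outputs an arbitrary point $\hat W$. It may be randomized, and its memory and computation are unlimited.

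\begin{theorem}[Lower Bound]\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Fix $L,\Delta,\sigma,\kappa>0$ and $\nu\ge0$, and let $\epsilon$ be sufficiently small. Let the cluster size $m$ be any multiple of an integer $m_0$ that depends only on $\kappa$. Then there are $D$ and $N$ such that every unrestricted server that uses
\begin{equation}\label{eq:lower}
T\le c_0\frac{L\Delta}{\epsilon^2}\Big(n+\frac{n^2\nu^2}{\epsilon^2}\Big),\qquad n=\frac{\kappa\sigma^2}{\epsilon^2},
\end{equation}
rounds has $\E\norm{\nabla F(\hat W)}^2\ge2\epsilon^2$ on some instance satisfying Assumptions~\ref{a:smooth}--\ref{a:reward} with $b=0$. In this instance $F=\frac1N\sum_iF_i$, the clusters are i.i.d.\ across rounds, and $g_i^t$ is an unbiased stochastic gradient of $F_i$ at $W^t$.
\end{theorem}

\begin{remark}\label{rem:meaning}
Theorems~\ref{th:upper} and~\ref{th:lower} together prove~\eqref{eq:law}. The lower bound does not improve with $m$. Linear speedup in the number of aggregated clients therefore ends, in the worst case, at about $1/\kappa$ clients. A round with $P$ evaluations of the form~\eqref{eq:reward}, at arbitrary pairs of models, can be simulated by $2P+1$ unrestricted rounds. So testing candidates before aggregation saves at most a logarithmic factor in the total number of evaluations. Without rewards, the worst-case error over large populations stays at $\Omega(\min\{\sigma^2,\kappa\sigma^2,L\Delta\})$ for every $T$ (see the Appendix).
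\end{remark}

Assumption~\ref{a:vis} holds very generally once the server may leave the model unchanged for a round.

\begin{corollary}[Local SGD under General Visibility]\label{cor:local}
Let $F=\frac1N\sum_iF_i$ with $F(W^0)-\inf F\le\Delta$. Suppose that each $\nabla F_i$ is $L$-Lipschitz, and that each visible client runs $I$ steps of local SGD with stochastic gradients that are conditionally unbiased and have conditional second moment at most $G^2$. Suppose that Assumption~\ref{a:reward} holds and that, for some $R\ge1$,
\begin{equation*}
\pi_i^t\triangleq\E_t\big[\mathbf 1\{i\in\C^t\}/m_t\big]\ge\frac1{RN}\qquad\text{for all } i \text{ and } t .
\end{equation*}
Add to each cluster $m_t$ dummy members that return $W^t$. Run Algorithm~\ref{alg} with $\kappa=1$, $\sigma=2RG$, $\epsilon\le\sigma$, the parameters~\eqref{eq:params}, and local learning rate $R\eta/I$. Then $\frac1T\sum_t\E\norm{\nabla F(W^t)}^2\le\epsilon^2$ for every multiple $T$ of $H$ with $T\ge60L\Delta H/\epsilon^2$.
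\end{corollary}

\begin{remark}[Other Selection Constraints]
Suppose that exactly $K$ distinct clients must be chosen, as in~\cite{hou}, and that $K\le m_t\le m$. Treat each $K$-subset as one candidate with the average update. Its score is then the average of its client-wise scores. Assumption~\ref{a:var} is preserved by Jensen's inequality, and every selection rule satisfies the cap with $\kappa=\binom mK$. The floor therefore vanishes whenever some rule of this kind is unbiased, although we claim no optimality for this choice of $\kappa$.
\end{remark}

All proofs are given in the Appendix.

\section{Conclusion}

For smooth objectives and correctable visibility, one reward per round suffices to learn a selection policy without an error floor. The number of rounds is governed by the effective dimension $\kappa\sigma^2/\epsilon^2$, and temporal attention with a logarithmic kernel attains the minimax rate up to one logarithm.

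\textbf{Limitations and Future Work.} We analyze an explicit linear policy and do not prove convergence of deep Q-learning. Our reward is an unbiased measurement of a smooth loss, which excludes the F1-score. With a fixed validation set, Theorem~\ref{th:upper} applies to the validation loss, and its gradient mismatch with the population enters through $b$. The lower bound uses one gradient per visit, noise that is not smooth in the model, and clients that rarely return. Better rates may be possible if any of these is changed. The constants are not optimized, and we do not know whether the logarithm is necessary.

\begin{thebibliography}{99}
\bibitem{hou} Q. Hou, Y. Shi, P. Fan, and K. B. Letaief, ``Federated client selection under partial visibility: A POMDP approach with spatio-temporal attention,'' arXiv:2605.11752, 2026.
\bibitem{favor} H. Wang, Z. Kaplan, D. Niu, and B. Li, ``Optimizing federated learning on non-IID data with reinforcement learning,'' in \emph{IEEE INFOCOM}, 2020.
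\bibitem{vars} M. Lakas and M. A. Ferrag, ``VARS-FL: Validation-aligned client selection for non-IID federated learning in IoT systems,'' arXiv:2605.05896, 2026.
\bibitem{f3ast} M. Ribero, H. Vikalo, and G. de Veciana, ``Federated learning under intermittent client availability and time-varying communication constraints,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2023.
\bibitem{mifa} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{NeurIPS}, 2021.
\bibitem{fedau} S. Wang and M. Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{ICLR}, 2024.
\bibitem{fedswe} M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, ``Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning,'' arXiv:2609.04763, 2026.
\bibitem{bias} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
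\bibitem{shyam} A. Shyam and B. Bullins, ``On the limits of biased derivative information for nonconvex stochastic optimization,'' arXiv:2606.19553, 2026.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{ICLR}, 2022.
\bibitem{zeno} C. Xie, O. Koyejo, and I. Gupta, ``Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance,'' in \emph{ICML}, 2019.
\bibitem{merit} N. Tupitsa, S. Horv\'ath, M. Tak\'a\v{c}, and E. Gorbunov, ``Federated learning can find friends that are advantageous,'' arXiv:2402.05050, 2024.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, ``Optimal rates for zero-order convex optimization: The power of two function evaluations,'' \emph{IEEE Trans. Inf. Theory}, 2015.
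\bibitem{chayti} E. M. Chayti, A. Mirrokni, and M. Jaggi, ``Partially informed stochastic optimization via zeroth-order residual tracking,'' arXiv:2610.13871, 2026.
\bibitem{abe} N. Abe and P. M. Long, ``Associative reinforcement learning using linear probabilistic concepts,'' in \emph{ICML}, 1999.
\bibitem{foster} D. J. Foster and A. Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' in \emph{ICML}, 2020.
\bibitem{williams} R. J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Mach. Learn.}, 1992.
\bibitem{clw} N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, ``Worst-case quadratic loss bounds for prediction using linear functions and gradient descent,'' \emph{IEEE Trans. Neural Netw.}, 1996.
\bibitem{zhang} Z. Zhang, A. Cutkosky, and I. Ch. Paschalidis, ``Unconstrained dynamic regret via sparse coding,'' in \emph{NeurIPS}, 2023.
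\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{grab} Y. Lu, W. Guo, and C. De Sa, ``GraB: Finding provably better data permutations than random reshuffling,'' in \emph{NeurIPS}, 2022.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{li} X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

Appendix~\ref{app:key} states five lemmas, Appendix~\ref{app:main} derives the main results from them, and Appendix~\ref{app:lem} proves the lemmas. The symbols $C,C_1,L_0,c_1,c_2$ denote positive absolute constants.

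\subsection{Key Lemmas}\label{app:key}

The first lemma bounds the loss from selection by the prediction error on the step actually taken.

\begin{lemma}[Selection]\label{lem:sel}
Fix a cluster and its updates. Let $Q_i=\inner v{g_i}$, let $p$ be given by~\eqref{eq:p}, and let $\E'$ denote expectation over the $k$ draws. Let $q$ be any probability vector with $q_i\le(1+\kappa)/m$, and put $g_*=\sum_iq_ig_i$. Then $\E'\norm h^2\le4\Gamma$ and $\Gamma\le2\norm{g_*}^2+3\kappa\bar G$. Moreover, for every vector $w$,
\begin{equation}\label{eq:sel}
\E'\inner{v+w}{g_*-h}\le\gamma\,\E'\inner w{\hat h}^2+\frac{5\Gamma}\gamma .
\end{equation}
\end{lemma}

For $T$ a multiple of $H$, define
\begin{equation*}
X_B=\sum_{t\in B}h^t,\qquad V=\sum_B\E\norm{X_B}^2,\qquad U=\sum_{t<T}\E\norm{\nabla^t}^2,\qquad e^t=\inner{\nabla^t-\theta^t}{\hat h^t},
\end{equation*}
where $B$ ranges over the blocks of all levels inside $\{0,\dots,T-1\}$. The quantity $V$ measures the motion of the model at all time scales. It appears as a gain in~\eqref{eq:gain} and as a cost in~\eqref{eq:cost} and~\eqref{eq:track}.

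\begin{lemma}[Attention]\label{lem:att}
Under Assumptions~\ref{a:smooth}--\ref{a:reward},
\begin{align}
\sum_{t<T}\E\inner{Y^t}{h^t}&=\frac\lambda2\Big(V-\ell\sum_{t<T}\E\norm{h^t}^2\Big),\label{eq:gain}\\
\sum_{t<T}\E\norm{Y^t}^2&\le6\lambda^2HV,\label{eq:cost}\\
\sum_{t<T}\E(e^t)^2&\le\frac\ell\alpha\Big(\frac{2U}H+4L^2\eta^2V\Big)+\alpha\nu^2T.\label{eq:track}
\end{align}
\end{lemma}

We next define the hard objective. Let $x=(x_1,\dots,x_M)$ and $u=(u_1,\dots,u_M)$, with all components in $\R^d$. Call $u$ \emph{admissible} if $3/4\le\norm{u_j}^2\le2$ for all $j$. Fix a nondecreasing $C^2$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$, $\Psi=1$ on $[1/2,\infty)$, and $\Psi'\le8$. Put
\begin{gather*}
\varphi(y)=\frac y{\sqrt{1+\norm y^2}},\qquad z_0=1,\qquad z_j=\inner{u_j}{\varphi(x_j)},\\
\Lambda_j=-\Psi(z_{j-1})(2+z_j),\qquad\Theta_j=1-\Psi\Big(32\sum_{i\ge j}(z_i-\tfrac18)_+^2\Big),\\
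f=\frac{\norm x^2}{144}+\sum_{j=1}^M\Lambda_j,\qquad f_1=\sum_{j=1}^M\Theta_j\Lambda_j .
\end{gather*}
Call $x$ \emph{$j$-blind} if $z_i\le1/8$ for all $i\ge j$.

\begin{lemma}[Hard Objective]\label{lem:obj}
For admissible $u$, the following hold.
\begin{enumerate}
\item[(i)] $\nabla f$ is $L_0$-Lipschitz, and $f(0)-\inf f\le4M$.
\item[(ii)] If $z_M<1/2$, then $\norm{\nabla f(x)}\ge1/500$.
\item[(iii)] $\norm{\nabla f_1(x)}\le C_1$, and $\nabla f_1(x)$ lies in a subspace $\mathcal E(x)$ of dimension at most $3d$. At $j$-blind points, $\mathcal E(x)$ and $\nabla(f-f_1)(x)$ are functions of $x$ and $u_{<j}$ only.
\item[(iv)] At $j$-blind points, $f(x)=f_{<j}(x)+\inner{a_j(x)}{u_j}$, where the functions $f_{<j}$ and $a_j$ are determined by $u_{<j}$, and $a_j$ is $13$-Lipschitz on the whole space.
\end{enumerate}
\end{lemma}

To define the population, let $(m_1,m_0)=(1,\lfloor1+\kappa\rfloor)$ if $\kappa\ge1$, and $(m_1,m_0)=(\lceil1/\kappa\rceil,\lceil1/\kappa\rceil+1)$ otherwise. In both cases
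\begin{equation}\label{eq:m01}
m_0\ge2,\qquad m_0/m_1\le1+\kappa,\qquad m_1^2/m_0\le2/\kappa .
\end{equation}
Put $\beta=1/(4m_1)$. A client of \emph{type} $s\in\{1,0,-1\}$ has objective $f-f_1+sf_1/\beta$. These types occur in the population in proportions $\frac14+\beta$, $\frac12-\beta$ and $\frac14$, so the average objective is $f$. In a cluster, by contrast, the $m$ types are independent with $\Pr(s=1)=\Pr(s=-1)=1/(2m_0)$.

\begin{lemma}[Hard Population]\label{lem:pop}
Let $u$ be admissible and let $m_0$ divide $m$. There are unbiased stochastic gradients for the three types, and a probability vector $q$ that depends only on the types in the cluster and has $q_i\le(1+\kappa)/m$, such that at every $x$:
\begin{enumerate}
\item[(i)] $\E g_*=\nabla f$, $\ \E\norm{g_*-\nabla f}^2\le Cd$, and $\E\norm{g_i-\nabla f}^2\le C(1+d/\kappa)$.
\item[(ii)] With the types unobserved, the joint law of the $m$ updates is determined by $\nabla(f-f_1)(x)$ and $\mathcal E(x)$.
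\end{enumerate}
\end{lemma}

\begin{lemma}[Linear Measurements]\label{lem:meas}
Let $u\sim\mathcal N(0,I/d)$ in $\R^d$, and let $\varsigma\ge0$. A procedure makes at most $d(1+d\varsigma^2)/512$ measurements. In each one it adaptively chooses a vector $a$ and a noise level $\varsigma'\ge\varsigma\norm a$, and observes $\inner au$ plus independent $\mathcal N(0,\varsigma'^2)$ noise. If it then outputs $y$ with $\norm y\le1$, we have $\Pr(\inner uy>1/8)\le2e^{-c_2d}$.
\end{lemma}

\subsection{Proof of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The condition on $\epsilon$ gives $n\ge\max\{1,\kappa\}$. By Assumptions~\ref{a:var} and~\ref{a:vis}, $\E_t\bar G^t\le2\norm{\nabla^t}^2+2\sigma^2$ and $\E_t\norm{g_*^t}^2\le2\norm{\nabla^t}^2+4\kappa\sigma^2$. Lemma~\ref{lem:sel} then gives
\begin{equation}\label{eq:Gamma}
\E_t\Gamma^t\le(4+6\kappa)\norm{\nabla^t}^2+14\kappa\sigma^2\le14n\big(\norm{\nabla^t}^2+\epsilon^2\big).
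\end{equation}
By induction on $t$, all second moments below are therefore finite. Put $S=\sum_{t<T}\E\Gamma^t$. Then $S\le14n(U+T\epsilon^2)$ and $\sum_t\E\norm{h^t}^2\le4S$.

Apply~\eqref{eq:sel} with $v=\theta^t-Y^t$ and $w=\nabla^t-\theta^t$. Both vectors are determined before round $t$. Writing $\E_tg_*^t=\nabla^t+b^t$ with $\norm{b^t}\le b$, we obtain
\begin{equation}\label{eq:round}
\E\inner{\nabla^t-Y^t}{\nabla^t+b^t}\le\E\inner{\nabla^t}{h^t}-\E\inner{Y^t}{h^t}+\gamma\E(e^t)^2+\frac5\gamma\E\Gamma^t .
\end{equation}
Young's inequality and smoothness give, respectively,
\begin{equation*}
\inner{\nabla^t-Y^t}{\nabla^t+b^t}\ge\tfrac12\norm{\nabla^t}^2-\tfrac32\norm{Y^t}^2-\tfrac32b^2,\qquad
\sum_{t<T}\inner{\nabla^t}{h^t}\le\frac\Delta\eta+\frac{L\eta}2\sum_{t<T}\norm{h^t}^2 .
\end{equation*}
Summing~\eqref{eq:round} over $t$ and using Lemma~\ref{lem:att} yields
\begin{equation}\label{eq:master}
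\begin{split}
\frac U2\le{}&\frac\Delta\eta+\frac32Tb^2+\gamma\alpha\nu^2T+\frac{2\gamma\ell}{\alpha H}U\\
&+\Big(9\lambda^2H+\frac{4\gamma\ell L^2\eta^2}\alpha-\frac\lambda2\Big)V+\Big(2L\eta+2\lambda\ell+\frac5\gamma\Big)S .
\end{split}
\end{equation}
By the choice of $H$, we have $\gamma\ell/\alpha\le H/16$. Hence $9\lambda^2H=\lambda/4$ and $4\gamma\ell L^2\eta^2/\alpha\le1/(144H)=\lambda/4$, so the coefficient of $V$ is not positive. The coefficient of $U$ on the right is at most $1/8$, and $\gamma\alpha\nu^2\le\epsilon^2/16$. Finally, $2L\eta+2\lambda\ell\le\ell/H\le1/\gamma$, so the last term is at most $6S/\gamma\le(U+T\epsilon^2)/16$. It follows that
\begin{equation*}
\frac U4\le6L\Delta H+\frac32Tb^2+\frac{T\epsilon^2}8,
\end{equation*}
which is~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The update of a real client is $R$ times the average of its $I$ stochastic gradients, and that of a dummy is zero. Since $\norm{\nabla F}\le G$, Assumption~\ref{a:var} holds with $\sigma=2RG$.

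Give each real client the weight $q_i^t=1/(RN\pi_i^tm_t)$, and divide the remaining mass equally among the dummies. Every weight is at most $1/m_t$, which is the cap for $\kappa=1$ and $2m_t$ members. Each of the $N$ clients has expected weight $1/(RN)$. Every local iterate is within expected distance $R\eta G$ of $W^t$. Given the cluster, the mean of $g_i^t$ is therefore within $R^2L\eta G$ of $R\nabla F_i(W^t)$. Thus Assumption~\ref{a:vis} holds with $b=RL\eta G=\sigma/(12H)$. As $H\ge n\ge\sigma/\epsilon$, we have $b\le\epsilon/12$. The right side of~\eqref{eq:upper} is then at most $(\frac25+\frac12+\frac1{24})\epsilon^2<\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Scaling.} Let $\epsilon_0=1000\epsilon$, $M=\lfloor L\Delta/(4L_0\epsilon_0^2)\rfloor$, $d=\lfloor c_1n\rfloor$ and $D=Md$. Set $W^0=0$ and
\begin{equation*}
F(W)=\frac{L_0\epsilon_0^2}Lf(x),\qquad x=\frac{LW}{L_0\epsilon_0},
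\end{equation*}
and scale the clients in the same way, so that all gradients are multiplied by $\epsilon_0$. Let $\zeta^t$ be independent $\mathcal N(0,\nu^2)$ variables. By Lemmas~\ref{lem:obj}(i) and~\ref{lem:pop}(i), Assumptions~\ref{a:smooth}--\ref{a:reward} hold with $b=0$ for every admissible $u$, provided that $c_1$ and $\epsilon$ are small enough. Up to a known factor, the reward is
\begin{equation*}
f(x^t)-f(x^{t+1})+\norm{x^{t+1}-x^t}\,\zeta^t/\epsilon_0 .
\end{equation*}
Put $\varsigma=\nu/(13\epsilon_0)$ and $\tau=\lfloor d(1+d\varsigma^2)/512\rfloor$. For a small absolute $c_0$ and small $\epsilon$, condition~\eqref{eq:lower} implies $T<M\tau$.

\emph{Identities.} Assign types to identities uniformly at random, in the prescribed proportions. In each round, draw the $m$ types and then choose distinct clients of these types uniformly. Each type has at least $N/4$ clients. If $N$ is a sufficiently large multiple of $4m_1$, this process agrees, with probability at least $3/4$, with the process that chooses only clients never seen before. In the latter process the identities form a uniformly random sequence without repetitions, independent of the types and of $u$. We analyze that process, in which the server could generate the identities itself.

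\emph{A simulated run.} Draw $u_1,\dots,u_M$ independently from $\mathcal N(0,I/d)$. By the $\chi^2$ tail bound, $u$ is admissible except with probability $2Me^{-c_2d}$, after decreasing $c_2$ if necessary. Denote the output by $x^{T+1}$, and let $j(t)=1+\lfloor t/\tau\rfloor\le M$ for $t\le T$. In the simulated run, all feedback in round $t$ is generated from the formulas for $j(t)$-blind points in Lemmas~\ref{lem:obj}(iii), \ref{lem:obj}(iv) and~\ref{lem:pop}(ii). The simulation \emph{fails}, and stops, if some $x^{t+1}$ is not $j(t)$-blind. The point $x^0$ is $1$-blind, and every $j$-blind point is $(j+1)$-blind. For admissible $u$, the true and simulated runs can therefore be coupled to agree until failure.

Fix $t$, write $j=j(t)$, and condition on admissible values of $u_{<j}$. Up to the choice of $x^{t+1}$, the simulated run does not involve $u_{>j}$. It involves $u_j$ only through fewer than $\tau$ rewards. Apart from a known term, the reward of such a round $s$ is a measurement of $u_j$ along $a=a_j(x^s)-a_j(x^{s+1})$. Its noise level is $\nu\norm{x^{s+1}-x^s}/\epsilon_0\ge\varsigma\norm a$. Lemma~\ref{lem:meas} thus applies to each $u_i$ with $i\ge j$, with $y=\varphi(x_i^{t+1})$.

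By a union bound, the probability of inadmissibility or failure is at most $2M(T+2)e^{-c_2d}$. This is below $1/4$ for small $\epsilon$, because $M$ and $T$ are polynomially bounded in $1/\epsilon$ while $d$ grows as $\epsilon^{-2}$. Hence, with probability at least $1/2$, $u$ is admissible and the true output has $z_M\le1/8$. Some fixed admissible $u$ and some fixed assignment of types achieve at least this probability. On that event, Lemma~\ref{lem:obj}(ii) gives $\norm{\nabla F(\hat W)}\ge2\epsilon$.
\end{proof}

\begin{proof}[Proof of the floor in Remark~\ref{rem:meaning}]
This is the usual two-point argument, as in~\cite{bucketing}. Use the same types, clusters and weights $q$ in dimension one. Let $\epsilon_1^2=\frac1{33}\min\{\sigma^2,\kappa\sigma^2,L\Delta\}$, and give type $s$ the exact gradient $LW\pm s\epsilon_1/\beta$, with one hidden sign shared by all clients. Then $\nabla F=LW\pm\epsilon_1$. By~\eqref{eq:m01}, the updates have mean-square error at most $(1+32/\kappa)\epsilon_1^2\le\sigma^2$. The group estimate in the proof of Lemma~\ref{lem:pop} bounds the variance of $g_*$ by $32\epsilon_1^2\le2\kappa\sigma^2$. The visible types are symmetric, so for large $N$ the observations have nearly the same law under both signs. Every output has $|\nabla F|\ge\epsilon_1$ under at least one of them.
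\end{proof}

\subsection{Proof of the Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
The case $\Gamma=0$ is trivial. Put $\bar p=(1+\kappa)/m$, $\mu=\sum_ip_ig_i$ and $G_p=\sum_ip_i\norm{g_i}^2$. The choice of $k$ gives $k-1\le1/\kappa$ and $(1+\kappa)/k\le2\kappa$. Since $p_i\le\bar p$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\norm{\mu-\bar g}^2\le\Big(m\sum_ip_i^2-1\Big)\bar G\le\kappa\bar G .
\end{equation*}
The same bound holds for $\norm{g_*-\bar g}^2$, which proves $\Gamma\le2\norm{g_*}^2+3\kappa\bar G$. It also gives $\norm\mu^2\le2\Gamma$. As $G_p/k\le2\kappa\bar G$, we have
\begin{equation}\label{eq:second}
\E'\norm h^2\le\norm\mu^2+G_p/k\le4\Gamma .
\end{equation}

We first bound the contribution of $w$. Let $\phi_i=q_i/p_i-1$, which has mean zero under $p$. Put $\chi=\sum_ip_i\phi_i^2$ and $Z=\sum_{j=1}^k\phi_{i_j}$. By independence, $\E'[Zh]=g_*-\mu$. Expanding $Z^2$ gives
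\begin{equation*}
k^2\,\E'\big[Z^2\norm h^2\big]=k\,\E'\Big[\phi_{i_1}^2\Big\lVert\sum_jg_{i_j}\Big\rVert^2\Big]+2k(k-1)\Big\lVert\sum_ip_i\phi_ig_i\Big\rVert^2 .
\end{equation*}
The last squared norm is at most $\chi G_p$. In the first term, separate $g_{i_1}$ from the rest and use $\E'\norm{\sum_{j\ge2}g_{i_j}}^2\le(k-1)^2\norm\mu^2+(k-1)G_p$. Together with~\eqref{eq:second}, this gives
\begin{equation*}
\E'\big[Z^2\norm h^2\big]\le\frac2k\sum_ip_i\phi_i^2\norm{g_i}^2+4(k-1)\chi\Big(\norm\mu^2+\frac{G_p}k\Big)\le\sum_i\omega_ip_i\phi_i^2 .
\end{equation*}
By Young's inequality,
\begin{equation}\label{eq:w}
\inner w{g_*-\mu}=\E'\big[\inner w{\hat h}\,\norm h\,Z\big]\le\gamma\,\E'\inner w{\hat h}^2+\frac1{4\gamma}\sum_i\omega_i\frac{(q_i-p_i)^2}{p_i}.
\end{equation}

We next bound the contribution of $v$. By~\eqref{eq:p}, $(c-Q_i)_+=\omega_i(\bar p-p_i)/(4\gamma p_i)$, and $p_i=\bar p\ge q_i$ whenever $Q_i>c$. Therefore
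\begin{equation}\label{eq:v}
\inner v{g_*-\mu}=\sum_i(q_i-p_i)(Q_i-c)\le-\frac1{4\gamma}\sum_i\omega_i\frac{(q_i-p_i)(\bar p-p_i)}{p_i}.
\end{equation}
When~\eqref{eq:w} and~\eqref{eq:v} are added, the coefficient of $\omega_i/(4\gamma)$ is $(1-q_i/p_i)(\bar p-q_i)\le\bar p-q_i$. Since $\sum_i(\bar p-q_i)=\kappa$,
\begin{equation*}
\sum_i\omega_i(\bar p-q_i)\le16\Gamma+\frac{2(1+\kappa)}k\bar G\le20\Gamma .
\end{equation*}
This proves~\eqref{eq:sel}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:att}]
We have $\sum_t\inner{Y^t}{h^t}=\lambda\sum_B\sum_{s,t\in B,\,s<t}\inner{h^s}{h^t}$, and each round lies in $\ell$ blocks. Expanding $\norm{X_B}^2$ gives~\eqref{eq:gain}.

The blocks form binary trees whose roots have length $H$. For $j<J$, consider the level-$j$ block containing $t$. If it is a right child with left sibling $B$, put $X_j^t=X_B$. Otherwise put $X_j^t=0$. Then $\sum_t\E\norm{X_j^t}^2\le2^jV_j$, where $V_j$ is the part of $V$ from level $j$. For any coefficients $y_j$, the Minkowski and Cauchy--Schwarz inequalities give
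\begin{equation}\label{eq:mink}
\sum_t\E\Big\lVert\sum_{j<J}y_jX_j^t\Big\rVert^2\le\Big(\sum_{j<J}|y_j|\sqrt{2^jV_j}\Big)^2\le V\sum_{j<J}2^jy_j^2 .
\end{equation}
These left siblings partition the rounds that precede $t$ in its root. A round $s$ in the level-$j$ sibling has $\mathcal A(s,t)=J-j$. Thus $Y^t=\lambda\sum_{j<J}(J-j)X_j^t$, and~\eqref{eq:cost} follows from $\sum_{i\ge1}i^22^{-i}=6$.

For~\eqref{eq:track}, let $s(B)$ be the first round of $B$. Put $\vartheta_B=\nabla^{s(B)}$ if $B$ is a root, and $\vartheta_B=\nabla^{s(B)}-\nabla^{s(B')}$ if $B$ has parent $B'$. Then $\nabla^t=\sum_{B\ni t}\vartheta_B$. For a left child, $\vartheta_B=0$. For a right child with left sibling $B''$, smoothness gives $\norm{\vartheta_B}\le L\eta\norm{X_{B''}}$. For a root $B$ and any $t\in B$,
\begin{equation*}
\norm{\vartheta_B}^2\le2\norm{\nabla^t}^2+2L^2\eta^2\Big\lVert\sum_{j<J}X_j^t\Big\rVert^2 .
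\end{equation*}
Average this over $t\in B$, sum over the roots, and apply~\eqref{eq:mink} with $y_j=1$. Adding the other blocks gives
\begin{equation}\label{eq:comparator}
\sum_B\E\norm{\vartheta_B}^2\le\frac{2U}H+3L^2\eta^2V .
\end{equation}

Let $\theta_B^t=\frac\alpha\ell\sum_{s\in B,\,s<t}\delta^s\hat h^s$, so that $\theta^t=\sum_{B\ni t}\theta_B^t$, and let $\Phi^t=\ell\sum_B\norm{\vartheta_B-\theta_B^t}^2$. Round $t$ changes only the $\ell$ blocks containing $t$, so $\Phi^t-\Phi^{t+1}=2\alpha\delta^te^t-\alpha^2(\delta^t)^2$. On every sample path, therefore,
\begin{equation}\label{eq:tele}
\sum_{t<T}\big(2\delta^te^t-\alpha(\delta^t)^2\big)\le\frac\ell\alpha\sum_B\norm{\vartheta_B}^2 .
\end{equation}
If $h^t\ne0$, then~\eqref{eq:reward} and smoothness give $\delta^t=e^t+\psi^t+\zeta^t$ with $|\psi^t|\le L\eta\norm{h^t}/2$. If $h^t=0$, put $\psi^t=0$ and note that $\delta^t=e^t=0$. Both $e^t$ and $\psi^t$ are determined before $\zeta^t$ is drawn. Since $\alpha\le1$,
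\begin{equation*}
\E\big[2\delta^te^t-\alpha(\delta^t)^2\big]\ge\E\big[2e^t(e^t+\psi^t)-(e^t+\psi^t)^2\big]-\alpha\nu^2=\E(e^t)^2-\E(\psi^t)^2-\alpha\nu^2 .
\end{equation*}
Single rounds are blocks, so $\sum_t\E(\psi^t)^2\le L^2\eta^2V/4$. Combining this with~\eqref{eq:comparator} and~\eqref{eq:tele} proves~\eqref{eq:track}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obj}]
(i) The first two derivatives of $\varphi$ have operator norms bounded independently of $d$, and $|z_j|\le\sqrt2$. The Hessian of $f$ is thus block tridiagonal with uniformly bounded entries. Also $f(0)=-2$ and $f\ge-4M$.

(ii) Let $j\ge1$ be the first index with $z_j<1/2$, so that $\Psi(z_{j-1})=1$. Write $z=z_j$, $\varphi=\varphi(x_j)$ and $\varrho=\sqrt{1+\norm{x_j}^2}$. Then $1-\norm\varphi^2=\varrho^{-2}$, and the Jacobian of $\varphi$ is $(I-\varphi\varphi^\top)/\varrho$. The gradient of $f$ with respect to $x_j$ is
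\begin{equation*}
w=-\frac A\varrho(u_j-z\varphi)+\frac\varrho{72}\varphi,
\end{equation*}
where $A=1+\Psi'(z)(2+z_{j+1})\in[1,33]$ for $j<M$, and $A=1$ for $j=M$. If $\varrho\ge6$, then
\begin{equation*}
\inner w\varphi=-\frac{Az}{\varrho^3}+\frac{\varrho-1/\varrho}{72}\ge-\frac{33}{432}+\frac{35}{432}=\frac1{216}.
\end{equation*}
If $\varrho<6$, consider $\inner w{u_j}=-\frac A\varrho(\norm{u_j}^2-z^2)+\frac{\varrho z}{72}$. For $z\ge0$ this is at most $-\frac1{12}+\frac1{24}$. For $z<0$ it is at most $-\norm{u_j}^2/\varrho^3\le-\frac1{288}$, because $z^2\le\norm{u_j}^2\norm\varphi^2$. In every case $\norm w\ge1/(288\sqrt2)>1/500$.

(iii) Let $j_*=1+\max\{i\ge0:z_i>1/4\}$. For $i>j_*$, both $\Lambda_i$ and its gradient vanish at $x$. For $1\le i<j_*$, the argument of $\Psi$ in $\Theta_i$ exceeds $1/2$, so $\Theta_i$ and its gradient vanish. If $j_*=M+1$, then $\nabla f_1=0$, and we set $\mathcal E(x)=\{0\}$. Otherwise
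\begin{equation*}
\nabla f_1=\Theta_{j_*}\nabla\Lambda_{j_*}+\Lambda_{j_*}\nabla\Theta_{j_*},
\end{equation*}
and we let $\mathcal E(x)$ be spanned by $\nabla\Theta_{j_*}$, the coordinates of $x_{j_*}$, and those of $x_{j_*-1}$ if $j_*>1$. The first term is bounded by a constant. So is the second, because the vectors $\nabla z_i$ are orthogonal with norm at most $\sqrt2$, and $\nabla\Theta_{j_*}=0$ unless $\sum_{i\ge j_*}(z_i-\frac18)_+^2\le1/64$.

Now let $x$ be $j$-blind. The terms $(z_i-\frac18)_+^2$ with $i\ge j$ vanish together with their gradients. Hence $j_*\le j$, and $j_*$ and all $\Theta_i$ and $\nabla\Theta_i$ are determined by $x$ and $u_{<j}$. Moreover, $\Theta_i=1$ and $\nabla\Theta_i=0$ for $i\ge j$. Since $f-f_1=\norm x^2/144+\sum_i(1-\Theta_i)\Lambda_i$, the claim follows.

(iv) At a $j$-blind point, $\Lambda_i=0$ for $i>j$. Take $f_{<j}=\norm x^2/144+\sum_{i<j}\Lambda_i-2\Psi(z_{j-1})$ and $a_j(x)=-\Psi(z_{j-1})\varphi(x_j)$. The Lipschitz constant of $a_j$ is at most $8\sqrt2+1<13$.
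\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Write $w=\nabla f_1(x)$ and $g^\circ=\nabla(f-f_1)(x)$. A client of type $0$ returns $g^\circ$. A client of type $s=\pm1$ returns
\begin{equation*}
g^\circ+\frac{C_1}\beta\sqrt{\frac\pi2}\,\xi,
\end{equation*}
where $\xi$ is drawn independently, with density $1+s\,C_1^{-1}\norm w\operatorname{sign}\inner w\xi$ relative to the standard Gaussian law on $\mathcal E(x)$. This is a probability density because $\norm w\le C_1$. Since $w\in\mathcal E(x)$, we have $\E[\xi\mid s]=s\sqrt{2/\pi}\,w/C_1$, so the update is unbiased for its type. The perturbation of the density is odd, so $\E[\norm\xi^2\mid s]\le3d$. The types $\pm1$ are equally likely in a cluster, and their densities average to $1$. This proves (ii). It also gives $\E\norm{g_i-\nabla f}^2=O(1+dm_1^2/m_0)$, which is $O(1+d/\kappa)$ by~\eqref{eq:m01}.

Divide the cluster into groups of $m_0$ positions, and give the groups equal mass. Within each group, spread the mass equally over $m_1$ members of largest type. Either $m_1=1$, or only a member of smallest type is dropped. In both cases, by symmetry, the expected sum of the retained types equals the expected largest type in the group, which is
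\begin{equation*}
1-\Big(1-\frac1{2m_0}\Big)^{m_0}-(2m_0)^{-m_0}\ge1-e^{-1/2}-\frac1{16}>\frac14 .
\end{equation*}
The expected weighted type is thus at least $\beta$, whereas under uniform weights it is zero. Let $q$ be the fixed mixture of these two rules for which it equals $\beta$. Then $\E g_*=g^\circ+w=\nabla f$, and $q_i\le m_0/(m_1m)\le(1+\kappa)/m$.

Finally, $g_*-g^\circ$ is an average over the groups. Within a group the normalized weights are at most $1/m_1=4\beta$, so its contribution has norm at most $4C_1\sqrt{\pi/2}\sum_{i:s_i\ne0}\norm{\xi_i}$. The number of terms in this sum is binomial with parameters $m_0$ and $1/m_0$, and has second moment at most $2$. Hence $\E\norm{g_*-g^\circ}^2=O(d)$, which bounds the variance of $g_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meas}]
Let $\mathcal F$ consist of the observations and the internal randomness of the procedure. Given $\mathcal F$, the vector $u$ is Gaussian with some mean $\hat u$ and covariance $\Sigma\preceq I/d$, and the same is true after each measurement. An informative measurement, normalized so that $\norm a=1$, reduces the trace of the current covariance by
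\begin{equation*}
\frac{a^\top\Sigma^2a}{a^\top\Sigma a+\varsigma'^2}\le\frac1d\cdot\frac{a^\top\Sigma a}{a^\top\Sigma a+\varsigma^2}\le\frac1{d(1+d\varsigma^2)} .
\end{equation*}
At the end, $\operatorname{tr}\Sigma\ge1-\frac1{512}$, and so $\norm{\hat u}^2\le\E[\norm u^2\mid\mathcal F]-1+\frac1{512}$. By Jensen's inequality, the exponential moments of $\E[\norm u^2\mid\mathcal F]$ are at most those of $\norm u^2$. The Chernoff bound for the $\chi^2$ law therefore gives $\E[\norm u^2\mid\mathcal F]\le1+\frac1{512}$, except with probability $e^{-c_2d}$. Outside this exceptional event, $\norm{\hat u}\le1/16$. Given $\mathcal F$, the variable $\inner uy$ is then Gaussian with mean at most $1/16$ and variance at most $1/d$. It exceeds $1/8$ with probability at most $e^{-d/512}$. Taking $c_2\le1/512$ finishes the proof.
\end{proof}

\end{document}
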